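# Exactly Fair Principal Components via Geodesic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis can reconstruct some subgroups of a population much better than others, and the most direct remedy is to demand equal reconstruction errors. With more than two subgroups, this demand may be impossible to meet even when a random choice of subspace meets it on average. In this paper, we determine up to absolute constants when the randomness can always be removed. For $m$ subgroups in dimension $d$, any distribution over $k$-dimensional subspaces can be replaced by a single subspace of dimension $k+O(\sqrt m)$ that shrinks all $m$ expected errors by exactly the same factor, provided that $d-k\ge Cm$. Both orders, $\sqrt m$ and $m$, are optimal. Consequently, exactly fair PCA and gap-penalized PCA can match their semidefinite relaxations with $O(\sqrt m)$ extra components, with no assumption on the data. The subspace is computed in randomized polynomial time by sampling an orthonormal frame and correcting it along geodesics.

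## 1 Introduction

Principal component analysis (PCA) is often the first operation applied to a data set, so every later model inherits its disparities. Fair variants of PCA either hide the sensitive attribute (Olfat & Aswani, 2019) or balance the quality of reconstruction across subgroups. We study the second goal in its strictest form, adopted by Vu et al. (2022): a projection is *fair* if all subgroups have the same expected reconstruction error. Vu et al. observe that fair projections may not exist. They therefore penalize the error gap, robustify the objective, and compute stationary points by Riemannian descent. This leaves two questions open. When does a fair projection exist, and can a good one be found efficiently?

Two subgroups are well understood because the problem has a hidden convexity (Samadi et al., 2018; Tantipongpipat et al., 2019; Shen et al., 2025). For $m$ subgroups, Samadi et al. note that minimizing the largest loss need not equalize the losses. Kamani et al. (2022) treat the pairwise gaps by multi-objective descent. Xu et al. (2026) show that a worst-group semidefinite relaxation is exact under an eigengap assumption.

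The closest result to ours is due to Tantipongpipat et al. (2019). Building on Barvinok (1995) and Pataki (1998), they show that the relaxation has a solution of rank $k+O(\sqrt m)$. That solution can have fractional eigenvalues, in which case it is not a projection. For a monotone criterion this is harmless, since raising these eigenvalues to one helps every subgroup. It helps different subgroups by different amounts, however, so equality is lost and a gap penalty can increase.

In matrix analysis, the set of error vectors attained by projections of a given rank is called a joint numerical range, and it is non-convex in general (Chan et al., 2021). Star-shapedness can be obtained by compressing all the matrices to scalars on a common subspace, with dimension requirements that are at least quadratic in $m$ (Lau et al., 2018). To our knowledge, the sharp conditions below were not known.

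**Contributions.**

- We prove that a solution of the relaxation can be rounded to an orthogonal projection with $O(\sqrt m)$ extra components while preserving the ratios of all subgroup errors exactly, as soon as $d-k\ge Cm$. Both bounds are optimal up to constants.
- We show that the largest number of traceless matrices that can always be annihilated by a projection of rank $k$ is of order $\min\{k^2,(d-k)^2,d\}$. This is how many subgroups can always be given the same fraction of explained variance.
- We give a randomized polynomial-time rounding algorithm. We also show that plain geodesic descent has a benign landscape with $m$ extra components, but can be trapped with $m-2$.

A planar example shows the difficulty. Take three subgroups of unit variance, supported on the lines at $0^\circ$, $60^\circ$ and $120^\circ$. Choosing a coordinate axis by a coin flip gives each subgroup expected error $1/2$, yet no single line gives them equal errors. Our results quantify how much room is needed for such obstructions to disappear. The paper is theoretical, and its absolute constants are large and not optimized. All proofs are in the appendix.

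## 2 Exactly Fair Principal Component Analysis

### 2.1 Fair Projections

Let $X\in\mathbb R^d$ be the feature vector, let $A\in\{1,\dots,m\}$ be the sensitive attribute, and put $M_a=\mathbb E[XX^\top\mid A=a]$. For a symmetric matrix $Y$, define
$$e(Y)=\big(\langle M_1,Y\rangle,\dots,\langle M_m,Y\rangle\big).$$
By a projection we always mean an orthogonal projection matrix. The subgroup reconstruction errors of a projection $P$ are the entries of $e(I-P)$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projection onto a subspace $E$ is $\Pi_E$, and $S_{EH}$ is the block of $S$ that maps $H$ to $E$. Spaces of matrices carry the Frobenius inner product.

**Definition 1 (Fair projection).** A projection $P$ is fair if all entries of $e(I-P)$ are equal.

**Remark 1 (The rank criterion).** Vu et al. (2022, Proposition 1) state that, for two subgroups, a fair projection of rank $k$ exists if and only if $\operatorname{rank}(M_1-M_2)\le k$. The condition is sufficient but not necessary. For $M_1=\operatorname{diag}(2,1)$ and $M_2=\operatorname{diag}(1,2)$, the line spanned by $(1,1)$ is fair.

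### 2.2 Randomized Projections

Fix $1\le k<d$ and put $n=d-k$. The convex hull of the projections of rank $n$ is
$$\mathcal F_n=\{Y:0\preceq Y\preceq I,\ \operatorname{tr}Y=n\}.$$
Thus $e(\mathcal F_n)$ is the set of expected error vectors of random projections of rank $k$. We call $Y\in\mathcal F_n$ *balanced* if the entries of $e(Y)$ are equal.

**Proposition 1 (Fairness on average).** *A balanced $Y\in\mathcal F_n$ exists if and only if, whenever $\sum_a c_a=0$, the $n$ smallest eigenvalues of $\sum_a c_aM_a$ have a nonpositive sum. For $m=2$, this is also equivalent to the existence of a fair projection of rank $k$.*

For more subgroups, there are two obstructions to passing from a random projection to a single one.

**Proposition 2 (Impossibility results).** *In each of the following cases, there are positive definite $M_1,\dots,M_m$ that admit a balanced $Y\in\mathcal F_n$ and have the stated property.*

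1. *If $2\le r\le n$ and $m\ge r(r+1)/2+2$: every fair projection other than $I$ has rank between $k+r-1$ and $d-r$.*
2. *If $n\ge2$ and $m\ge n+3$: the only fair projection is $I$.*

## 3 Exact Rounding

### 3.1 Main Results

Our main theorem says that, up to constants, Proposition 2 describes all the obstructions. Below, $C\ge1$ is a sufficiently large absolute constant.

**Theorem 1 (Exact rounding).** *Let $M_1,\dots,M_m$ be any real symmetric $d\times d$ matrices and let $Y\in\mathcal F_n$, where $n=d-k\ge Cm$. For every integer $s$ with $C\sqrt m\le s\le n-C\sqrt m$, there is a projection $P$ of rank $k+s$ such that*
$$e(I-P)=\Big(1-\frac sn\Big)\,e(Y).$$

By Proposition 2, none of the three requirements on $n$ and $s$ can be weakened by more than a constant factor.

Write $W_n$ for the image under $e$ of the projections of rank $n$. It is known that $\frac1n\operatorname{conv}W_n\subseteq\frac1{n-s}\operatorname{conv}W_{n-s}$ (Chan et al., 2021, Proposition 2.7). Theorem 1 removes the convex hull from the right-hand side. We derive it from a criterion that involves only the spectrum of the matrix being rounded.

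**Theorem 2 (Spectral criterion).** *Let $0\preceq Z\preceq I$ have integer trace and eigenvalues $z_1,\dots,z_d$. Suppose that*
$$\sum_{i=1}^d\min\{z_i,\ 1-z_i,\ m^{-1/2}\}\ \ge\ C\sqrt m. \tag{1}$$
*Then, for any symmetric $M_1,\dots,M_m$, some projection $P$ of rank $\operatorname{tr}Z$ satisfies $e(P)=e(Z)$.*

### 3.2 Consequences for Fair PCA

**Corollary 1 (Global guarantees).** *Let $s=\lceil C\sqrt m\rceil$ and $n\ge3Cm$.*

1. *If the condition of Proposition 1 holds, there is a fair projection of rank $k+s$ whose common error is at most that of every balanced $Y\in\mathcal F_n$.*
2. *For weights $p_a\ge0$ and a penalty $\lambda\ge0$, let $J(y)=\sum_ap_ay_a+\lambda\max_{a,b}|y_a-y_b|$. Some projection $P$ of rank $k+s$ satisfies $J(e(I-P))=(1-s/n)\min_{Y\in\mathcal F_n}J(e(Y))$.*
3. *Normalize the subgroups so that $\operatorname{tr}M_a=1$, and let $s\le k\le d/2$. Some projection of rank exactly $k$ explains the same fraction of variance in every subgroup. This fraction is at least $1-s/k$ times the best common fraction attainable by a random projection of rank $k$.*

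Each projection is obtained by rounding the solution of a semidefinite program. Part 2 concerns the nominal gap-penalized model of Vu et al. (2022) with a non-binary attribute.

**Remark 2 (Distributional robustness).** Consider the ambiguity set of Vu et al. with radii $\varrho_a$. By their Proposition 2, if a projection has common nominal error $y$, then the error of subgroup $a$ ranges between $l_a=(\sqrt y-\sqrt{\varrho_a})_+^2$ and $u_a=(\sqrt y+\sqrt{\varrho_a})^2$. All of $l_a$, $u_a$ and $u_a-l_b$ are nondecreasing in $y$. The worst-case value of $J$ is a maximum of nonnegative combinations of these quantities. Hence the projection in part 1 is at least as good as every fair projection of rank $k$ in the robust objective, for all radii and penalties at once. We make no such claim against unfair projections.

**Corollary 2 (Number of subgroups).** *Let $m^\star(d,k)$ be the largest $m$ such that any $m$ traceless symmetric $d\times d$ matrices are orthogonal to a common projection of rank $k$. Then*
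$$m^\star(d,k)=\Theta\big(\min\{k^2,\ (d-k)^2,\ d\}\big).$$

## 4 Riemannian Rounding Algorithm

### 4.1 Plain Geodesic Descent

The natural first attempt is to minimize
$$\Psi(P)=\tfrac12\big\|e(I-P)-(1-s/n)e(Y)\big\|_2^2$$
over the manifold of projections of rank $k+s$. A dimension count, in the spirit of Boumal et al. (2016), gives a weaker form of Theorem 1 with explicit constants.

**Proposition 3 (Landscape).** *If $m\le s\le n-m$, then $\Psi$ vanishes at every second-order stationary point. For $s=m-2\ge1$, there are instances in every dimension $d\ge m$ in which $\Psi$ has a local minimum with positive value.*

Reaching $s=O(\sqrt m)$ therefore requires a carefully built starting point. We first reduce $Z$ to a small block plus a multiple of the identity. We then isolate the directions in which the constraints are concentrated and handle them by convexity. In the remaining directions, a random frame can be corrected to satisfy the constraints up to a tiny error. The Jacobian at the resulting point is much larger than this error, so a Newton iteration removes it.

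### 4.2 Reparametrization

Let $\mathcal L=\operatorname{span}\{I,M_1,\dots,M_m\}$, and write $Z\equiv Z'$ if $Z-Z'\perp\mathcal L$. We fix a small absolute constant $\varepsilon>0$, then a large constant $m_0$, and finally $C$.

Replacing $m$ by $\max\{m+1,m_0\}$ affects (1) only through $C$. We may therefore assume that $\dim\mathcal L\le m$ and $m\ge m_0$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $\varepsilon$, and $o(\cdot)$ refers to $m\to\infty$. Set
$$\tau=\varepsilon^3/\sqrt m,\qquad w=\exp(-\log^3m),\qquad \theta=4\log(1+w^{-2})=O(\log^3m).$$

The first lemma is the extreme point argument of Barvinok (1995), Pataki (1998) and Tantipongpipat et al. (2019). It also applies to a diagonal block of $Z$, by compressing $\mathcal L$ to that block.

**Lemma 1 (Extreme points).** *If $\alpha I\preceq Z\preceq\beta I$, there is $Z'\equiv Z$ with the same bounds and at most $\sqrt{2m}$ eigenvalues in $(\alpha,\beta)$.*

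**Lemma 2 (Normal form).** *It suffices to prove the conclusion of Theorem 2 for matrices $Z=Z_0\oplus\tau I_F$ with integer trace, where $0\preceq Z_0\preceq I$ has size at most $\sqrt{2m}$ and $\dim F=\lceil m/\varepsilon^4\rceil$.*

From now on $Z$ has this form, and $q=\operatorname{tr}Z\in[\sqrt m/\varepsilon,\,2\sqrt m/\varepsilon]$.

### 4.3 Light Directions and Probes

**Definition 2 (Light space).** A space of matrices is light if it has dimension at most $m$ and $\sum_aQ_aQ_a^\top\preceq\theta I$ for one, and hence every, orthonormal basis $(Q_a)$.

Barvinok & Rudelson (2022) use the same sum to certify that systems of quadratic equations are solvable. We enforce lightness with a determinant potential, similar to the one used for outlier removal by Dunagan & Vempala (2004).

**Lemma 3 (Light directions).** *There is an orthogonal splitting $F=H\oplus E$ with $\dim H\le m$ and the following property. Let $\mathcal S=\{S_{FF}:S\in\mathcal L,\ \operatorname{tr}S_{EE}=0\}$. There are a light space $\mathcal Q$ of traceless symmetric operators on $E$ and a light space $\mathcal Q'$ of maps $F\to E$ such that*
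$$\operatorname{dist}(S_{EE},\mathcal Q)\le w\|S\|_F,\qquad \operatorname{dist}(S_{EF},\mathcal Q')\le w\|S\|_F\qquad\forall S\in\mathcal S.$$

Put $N=\dim E$. Then $q/\sqrt N=\Theta(\varepsilon)$ and $m\le\varepsilon^2q^2$.

A matrix from an $m$-dimensional linear family can be learned from roughly $\sqrt m$ matrix-vector products (Amsel et al., 2025). We need a version with no logarithmic loss in the number of vectors, and we can afford poor conditioning.

**Lemma 4 (Probes).** *There are a subspace $K\subseteq H$ of dimension $O(\sqrt m)$ and a number $\kappa=\exp(O(\log^2m))$ such that, for all $S\in\mathcal S$,*
$$\|S_{HH}\|_F\le\kappa\|S_{HK}\|_F,\qquad \|S_{EH}\|_F\le\kappa\big(\|S_{EK}\|_F+\|S_{EE}\|_F+w\|S\|_F\big).$$

### 4.4 Retraction and Random Frames

Suppose that $V$ has orthonormal columns, $V^\top\Delta=0$ and $\|\Delta\|\le1$. We use the retraction
$$V(\Delta)=V(I-\Delta^\top\Delta)^{1/2}+\Delta,$$
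which rotates the span of $V$ along a geodesic and keeps the columns orthonormal.

**Lemma 5 (Newton correction).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal T$ be a space of matrices $\Delta$ with $V^\top\Delta=0$. Let $\mathcal G$ be a space of symmetric matrices, with orthogonal projector $\mathcal P$. Suppose that $\|\operatorname{Proj}_{\mathcal T}(SV)\|_F\ge\sigma\|S\|_F$ for all $S\in\mathcal G$, where $0<\sigma\le1$. If $A$ is symmetric and $\Delta_0\in\mathcal T$ satisfies*
$$\|\Delta_0\|\le c\sigma,\qquad \eta:=\big\|\mathcal P\big(V(\Delta_0)V(\Delta_0)^\top-A\big)\big\|_F\le c\sigma^2,$$
*then there is $\Delta\in\mathcal T$ with $\|\Delta-\Delta_0\|_F\le\eta/\sigma$ and $\mathcal P(V(\Delta)V(\Delta)^\top-A)=0$. It is the limit of an iteration that at least halves the residual at each step.*

The next proposition is the main step. We identify $E$ with $\mathbb R^N$.

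**Proposition 4 (Balanced frame).** *Let $q_0=O(\sqrt m)$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_q)$, where $\gamma_j\in[0,1]$ and $\gamma_j=1$ for $j>q_0$. Let $L_1,\dots,L_{q_0}\subseteq E$ be subspaces of dimension at most $m$. There is $U=[u_1,\dots,u_q]\in\mathbb R^{N\times q}$ with orthonormal columns such that, with $P=UU^\top$ and $U_*=[u_{q_0+1},\dots,u_q]$:*

- *(a) $u_j\perp L_j$ for $j\le q_0$;*
- *(b) $\langle Q,U\Gamma U^\top\rangle=0$ for all $Q\in\mathcal Q$;*
- *(c) $\|(I-P)QU_*\|_F\ge\frac12\sqrt{q/N}\,\|Q\|_F$ for all $Q\in\mathcal Q$;*
- *(d) $\|PS_{EK}\|_F\le\frac12\|S_{EK}\|_F$ for all $S\in\mathcal S$.*

### 4.5 Algorithm and Convergence Guarantees

**Algorithm 1 (Geodesic rounding).** The input is $M_1,\dots,M_m$ and a matrix $Z$ as in Theorem 2.

1. Bring $Z$ to the normal form of Lemma 2. Compute $H$, $E$ and $K$ by Lemmas 3 and 4.
2. Apply Lemma 1 with bounds $[0,\frac12]$ to the block $\tau I$ on $H\ominus K$. Diagonalize this block, the block $\tau I$ on $K$, and $Z_0$. Dropping zero eigenvalues gives
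$$Z\equiv Z'=\sum_{j\le q_0}z_jf_jf_j^\top+\tau\Pi_E .$$
3. Compute $U$ by Proposition 4, with $\gamma_j=1-z_j$ and $L_j=\{\Pi_ESf_j:S\in\mathcal L\}$ for $j\le q_0$.
4. Let $V$ have columns $v_j=\sqrt{z_j}\,f_j+\sqrt{1-z_j}\,u_j$ for $j\le q_0$, and $v_j=u_j$ for $j>q_0$.
5. Apply the iteration of Lemma 5, with $\mathcal G=\mathcal S$, to the columns that do not come from $Z_0$. Undo the reduction of step 1 and output the resulting projection.

**Theorem 3 (Convergence guarantee).** *The iterates of Algorithm 1 converge to a projection $P$ of rank $\operatorname{tr}Z$ with $e(P)=e(Z)$. A projection of this rank with $|\langle M_a,P-Z\rangle|\le\delta\|M_a\|_F$ for all $a$ is obtained with an expected number of real arithmetic operations and spectral decompositions that is polynomial in $d$, $m$ and $\log(1/\delta)$.*

## A Proofs

### A.1 Proofs of Section 2

*Proof of Proposition 1.* The compact convex set $e(\mathcal F_n)$ misses the line of constant vectors if and only if some $c$ with $\sum_ac_a=0$ satisfies $\min_{Y\in\mathcal F_n}\langle\sum_ac_aM_a,Y\rangle>0$. This minimum is the sum of the $n$ smallest eigenvalues. For $m=2$, the projections of rank $n$ form a connected set, so the function $\langle M_1-M_2,\cdot\rangle$ has the same range on them as on their convex hull. ∎

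*Proof of Proposition 2.* Any $m-1$ homogeneous conditions $\langle S_a,R\rangle=0$ on $R=I-P$ can be expressed as fairness. Indeed, take $M_m=I$ and $M_a=I+tS_a$ with $t>0$ small.

For part 1, split $\mathbb R^d$ into blocks of sizes $r$, $n+1-r$ and $k-1$. Impose
$$R_{11}=\Big(1-\frac1r\Big)\frac{\operatorname{tr}R_{22}}{n+1-r}\,I_r,\qquad\operatorname{tr}R_{33}=0 .$$
The matrix $(1-1/r)I\oplus I\oplus0\in\mathcal F_n$ satisfies these $r(r+1)/2+1$ conditions. A nonzero projection $R$ that satisfies them is supported on the first two blocks and has $0\prec R_{11}\prec I_r$. Hence $r\le\operatorname{rank}R\le n+1-r$.

For part 2, use blocks of sizes $1$, $n$ and $k-1$. Impose $R_{12}=0$, $(2n-1)R_{11}=\operatorname{tr}R_{22}$ and $\operatorname{tr}R_{33}=0$. The matrix $\frac12\oplus(1-\frac1{2n})I\oplus0\in\mathcal F_n$ satisfies these $n+2$ conditions. For a projection, $R_{12}=0$ forces $R_{11}\in\{0,1\}$. Since $2n-1>n$, we get $R_{11}=0$, and then $R=0$. ∎

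### A.2 Proofs of Section 3

Theorem 2 is contained in Theorem 3, which is proved in Appendix A.3.

*Proof of Theorem 1.* Apply Lemma 1 to $Y$, with $m+1$ in place of $m$. We may then assume that $Y$ has at least $n-\sqrt{2m+2}\ge n/2$ eigenvalues equal to one. The matrix $Z=(1-s/n)Y$ has trace $n-s$, and the left side of (1) is at least $\frac12\min\{s,\,n-s,\,n/\sqrt m\}$. After doubling $C$, Theorem 2 applies and provides $I-P$. ∎

*Proof of Corollary 1.* For parts 1 and 2, apply Theorem 1 to an optimal $Y$ and use the positive homogeneity of $J$.

For part 3, let $Z^\star\in\mathcal F_k$ maximize the common value of the numbers $\langle M_a,Z^\star\rangle$. This problem is feasible because of $(k/d)I$. The matrix $Z=(1-s/k)Z^\star+(s/d)I$ has trace $k$ and spectrum in $[s/d,1-s/d]$. The left side of (1) is thus at least $\min\{s,d/\sqrt m\}$, and Theorem 2 applies. ∎

*Proof of Corollary 2.* For $Z=(k/d)I$, condition (1) reads $\min\{k,d-k,d/\sqrt m\}\ge C\sqrt m$. Also $m^\star\ge1$ by connectedness. Together these give the lower bound.

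For the upper bound, let $r=\min\{k,d-k\}+1$. Requiring the leading $r\times r$ block of $P$ to equal $(\operatorname{tr}P/d)I_r$ takes $r(r+1)/2$ traceless conditions. At rank $k$, they force both $P$ and $I-P$ to have rank at least $r$, which is impossible. Requiring $Pe_1=(\operatorname{tr}P/d)e_1$ takes $d$ traceless conditions and is impossible as well. ∎

### A.3 Proofs of Section 4

*Proof of Proposition 3.* Put $n'=n-s$ and $t=n'/n$. Let $P$ be second-order stationary and let $R=I-P$. Suppose that $g=e(R)-te(Y)\neq0$, and put $S=\sum_ag_aM_a$.

First-order stationarity says that $S$ commutes with $R$. Choose a common eigenbasis in which the eigenvalues of $S$ are $\mu_1\le\dots\le\mu_d$, listing vectors in the range of $R$ first in case of ties. Let $\mathcal I$ index that range. Along the geodesic with velocity $\Theta=(\Theta_{il})_{i\notin\mathcal I,\,l\in\mathcal I}$, the second derivative of $\Psi$ is
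$$\|De(\Theta)\|_2^2+2\sum_{i,l}(\mu_i-\mu_l)\Theta_{il}^2 .$$
The range of the differential $De$ is orthogonal to $g$, so its rank is at most $m-1$. Hence at most $m-1$ pairs $i<l$ have $i\notin\mathcal I$ and $l\in\mathcal I$.

Let $c_j=|\mathcal I\cap\{1,\dots,j\}|$. We claim that $c_j\ge t\min\{j,n\}$. Otherwise $x=j-c_j$ and $y=n'-c_j$ are positive integers, and $c_j<tj$ rearranges to $x/s+y/n'>1$. Then $x+y>m$, so there are at least $xy\ge x+y-1\ge m$ such pairs, a contradiction. Summation by parts now gives
$$\|g\|_2^2=\langle S,R-tY\rangle=\sum_{j<d}(\mu_j-\mu_{j+1})\Big(c_j-t\sum_{i\le j}Y_{ii}\Big)\le0,$$
which contradicts $g\ne0$.

For the second assertion, take $k=1$, $Y=(n/d)I$, $M_1=I+e_1e_1^\top$, and $M_j=2I+e_1e_j^\top+e_je_1^\top$ for $2\le j\le m$. With $b=(m-1)/d$,
$$2\Psi(P)=(P_{11}-b)^2+4\sum_{j=2}^mP_{1j}^2 .$$
Let $P_0$ project onto $\operatorname{span}\{e_2,\dots,e_m\}$. For $P$ near $P_0$, we have $\sum_{j=2}^mP_{1j}^2=\|P_0Pe_1\|_2^2\ge\frac12\|Pe_1\|_2^2=\frac12P_{11}$. Hence $2\Psi(P)\ge b^2=2\Psi(P_0)>0$. ∎

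*Proof of Lemma 1.* Suppose that $r$ eigenvalues lie in $(\alpha,\beta)$ and $r(r+1)/2>m$. Then some nonzero symmetric matrix supported on their eigenspace is orthogonal to $\mathcal L$. Move in this direction until another eigenvalue reaches $\alpha$ or $\beta$, and repeat. ∎

*Proof of Lemma 2.* By (1), $\sum_i\min\{z_i,1-z_i,\tau\}\ge C\tau m$. Replacing $Z$ by $I-Z$ if necessary, we may assume that the eigenvalues $z_i\le1/2$ contribute at least half of this sum. One of two cases occurs.

- The eigenvalues in $[0,\tau]$ sum to at least $C\tau m/4$. Apply Lemma 1 on their eigenspace with bounds $[0,\tau]$.
- At least $Cm/4$ eigenvalues lie in $(\tau,1/2]$. Apply Lemma 1 on their eigenspace with bounds $[\tau,1]$. The trace is preserved, so at most half of them become $1$.

In either case $\tau$ acquires multiplicity at least $Cm/8-\sqrt{2m}\ge\lceil m/\varepsilon^4\rceil$. Choose $F$ inside this eigenspace, and apply Lemma 1 on $F^\perp$ with bounds $[0,1]$. The eigenspaces of $0$ and $1$ need no rounding and can be split off. ∎

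*Proof of Lemma 3.* For a subspace $E\subseteq F$, put $\rho_1(S)=S_{EE}$ and $\rho_2(S)=S_{EF}$. On the compression of $\mathcal L$ to $F$, consider the quadratic forms
$$\varphi_i(S)=\|\rho_i(S)\|_F^2+w^2\|S\|_F^2,\qquad i=1,2 .$$
As $E$ varies, the potential $\log\det\varphi_1+\log\det\varphi_2$ stays in an interval of length $2m\log(1+w^{-2})=m\theta/2$.

Start with $E=F$. Suppose that, for some $i$ and a $\varphi_i$-orthonormal basis $(S_a)$, a unit vector $u\in E$ has $\sum_a\|u^\top\rho_i(S_a)\|_2^2>\theta/2$. Replace $E$ by $E\ominus u$. Neither form increases, and $\varphi_i$ loses at least the form $\|u^\top\rho_i(S)\|_2^2$, whose trace relative to $\varphi_i$ exceeds $\theta/2$. Since $\log\det(I-B)\le-\operatorname{tr}B$, the potential drops by more than $\theta/2$. The process therefore stops within $m$ steps.

For the final $E$ and each $i$, choose a Frobenius-orthonormal basis $(S_a)$ of $\mathcal S$ that diagonalizes $\varphi_i$. The matrices $\rho_i(S_a)$ are mutually orthogonal; call their norms $\alpha_a$. The matrices $S_a/\sqrt{\alpha_a^2+w^2}$ are $\varphi_i$-orthonormal, so the stopping rule gives
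$$\sum_a\frac{\rho_i(S_a)\rho_i(S_a)^\top}{\alpha_a^2+w^2}\preceq\frac\theta2I .$$
Hence the $\rho_i(S_a)$ with $\alpha_a\ge w$ span a light space. The remaining basis elements contribute at most $w\|S\|_F$ to $\rho_i(S)$. The cases $i=1$ and $i=2$ give $\mathcal Q$ and $\mathcal Q'$. ∎

The proofs of Lemma 4 and Proposition 4 need a concentration estimate. It rests on three known facts about matrices with at most $m^2$ rows and columns. Here $\xi_i$ and $\xi_i'$ are independent uniform signs.

- **(F1)** Martingale differences satisfy $\mathbb E\|\sum_jD_j\|^2\le O(\log m)\sum_j\mathbb E\|D_j\|^2$. This is the uniform smoothness of the Schatten norm of order $\log m$ (Ball et al., 1994; Huang et al., 2022).
- **(F2)** $(\mathbb E\|\sum_i\xi_iA_i\|^4)^{1/2}\le O(\log m)\max\{\|\sum_iA_iA_i^\top\|,\|\sum_iA_i^\top A_i\|\}$ (Tropp, 2012).
- **(F3)** $\mathbb E\|\sum_{i\ne l}\xi_i\xi_lA_{il}\|^2\le16\,\mathbb E\|\sum_{i,l}\xi_i\xi_l'A_{il}\|^2$ (Vershynin, 2018, Section 6.1).

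Given a spectral decomposition $\Sigma=\sum_ib_ib_i^\top$ with orthogonal $b_i$, we call $x=\sum_i\xi_ib_i$ a *sign vector with covariance $\Sigma$*. It lies in the range of $\Sigma$, and $\|x\|_2^2=\operatorname{tr}\Sigma$ always.

**Lemma 6.** *Let $\mathcal Q$ be a light space, with orthogonal projector $\mathcal P$. Suppose that each of $x_1,\dots,x_\ell$ is, conditionally on the past, a sign vector with covariance $\Sigma_j\preceq2I$.*

1. *We have*
$$\mathbb E\sup_{Q\in\mathcal Q,\ \|Q\|_F=1}\Big|\sum_j\big(\|Qx_j\|_2^2-\operatorname{tr}(Q\Sigma_jQ^\top)\big)\Big|^2=O(\ell\theta^2\log^3m).$$
2. *Suppose that $\mathcal Q$ consists of symmetric matrices, with orthonormal basis $(Q_a)$. Let $\mathcal U$ be a fixed matrix-valued linear map on $\mathcal Q$ such that $\sum_a\mathcal U(Q_a)\mathcal U(Q_a)^\top$ and $\sum_a\mathcal U(Q_a)^\top\mathcal U(Q_a)$ have norm at most $v$. For fixed $\gamma_j\in[0,1]$,*
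$$\mathbb E\Big\|\sum_j\gamma_j\,\mathcal U\mathcal P(x_jx_j^\top-\Sigma_j)\Big\|^2=O(\ell v\theta\log^3m).$$

*Proof.* Put $A_x=[Q_1x,Q_2x,\dots]=\sum_i\xi_iA_{b_i}$. Then
$$\sum_iA_{b_i}A_{b_i}^\top=\sum_aQ_a\Sigma Q_a^\top\preceq2\theta I,\qquad\sum_iA_{b_i}^\top A_{b_i}=\big(\operatorname{tr}(Q_a\Sigma Q_b^\top)\big)_{a,b}\preceq2I .$$
By (F2), $\mathbb E\|A_x\|^4=O(\theta^2\log^2m)$. The form $Q\mapsto\|Qx\|_2^2$ has matrix $A_x^\top A_x$, so part 1 follows from (F1).

For part 2, write $\mathcal U\mathcal P(xx^\top-\Sigma)=\sum_{i\ne l}\xi_i\xi_l\sum_a(b_l^\top Q_ab_i)\,\mathcal U(Q_a)$. By (F3), it suffices to bound $\sum_l\xi_l'\sum_a(A_x^\top b_l)_a\,\mathcal U(Q_a)$. Conditionally on $x$, we have $\sum_lA_x^\top b_lb_l^\top A_x\preceq2\|A_x\|^2I$. Both variance terms in (F2) are therefore at most $2v\|A_x\|^2$. Each summand thus has second moment $O(v\theta\log^2m)$, and (F1) completes the proof. ∎

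*Proof of Lemma 4.* Consider a space of symmetric operators on $H$, of dimension $p$ with $1\le p\le m$, and an orthonormal basis $(S_a)$ of it. Let $T=\sum_aS_a^2$ and $h=\lfloor\sqrt p/2\rfloor$. Let $\Pi$ project onto the orthogonal complement of the $h$ leading eigenvectors of $T$. Since $\operatorname{tr}T=p$, we have $\|\Pi T\Pi\|\le2\sqrt p$.

Draw a sign matrix $G$ with $\ell=\lceil10^4\sqrt p\rceil$ columns, and set $A_{ab}=\langle\Pi S_aG,\Pi S_bG\rangle/\ell$. Then $0\preceq\mathbb EA\preceq I$. Bessel's inequality gives $\sum_a\|(I-\Pi)S_a(I-\Pi)\|_F^2\le h^2$. By the symmetry of $S_a$,
$$\operatorname{tr}\mathbb EA=\sum_a\|\Pi S_a\|_F^2\ge(p-h^2)/2\ge3p/8 .$$
So at least $p/6$ eigenvalues of $\mathbb EA$ are at least $1/4$. Moreover,
$$\mathbb E\|A-\mathbb EA\|_F^2\le\frac2\ell\sum_{a,b}\|S_a\Pi S_b\|_F^2=\frac2\ell\operatorname{tr}\big((\Pi T\Pi)^2\big)\le\frac{4p}{10^4}.$$
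By the Markov and Hoffman–Wielandt inequalities, with probability at least $1/2$ the matrix $A$ has at least $p/12$ eigenvalues that are at least $1/8$.

Decompose $S=S'+S''$, where $S''$ is the component along the corresponding eigenvectors. Then $S'$ lies in a fixed space of dimension at most $11p/12$. Since $\|G\|^2\le m\ell$, we have $\|S''\|_F\le\sqrt{8m}\,\|S\Pi_{\operatorname{col}G}\|_F$.

Suppose inductively that $\|S'\|_F\le\kappa'\|S'\Pi_{K'}\|_F$ on the smaller space, with $\kappa'\ge1$. Then
$$\|S\|_F\le\kappa'\big(\|S\Pi_{K'}\|_F+\|S''\|_F\big)+\|S''\|_F\le7\sqrt m\,\kappa'\,\|S\Pi_{K'+\operatorname{col}G}\|_F .$$
The recursion has depth $O(\log m)$, and the numbers of columns sum geometrically to $O(\sqrt m)$. Applied to $\{S_{HH}:S\in\mathcal S\}$, this proves the first inequality.

For the second, let $G$ have $\ell=\lceil\sqrt m\rceil$ independent sign columns in $F$. By Lemma 6, with probability $1-o(1)$ we have $\|Q'G\|_F\ge\frac12\sqrt\ell\,\|Q'\|_F$ for all $Q'\in\mathcal Q'$. Add the columns of $\Pi_HG$ to $K$. Then $\operatorname{col}G\subseteq E\oplus K$, and so $\|Q'\|_F\le2\sqrt{\dim F}\,\|Q'\Pi_{E\oplus K}\|_F$. It remains to take $Q'$ within $w\|S\|_F$ of $S_{EF}$. ∎

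*Proof of Lemma 5.* Write $V(\Delta)V(\Delta)^\top=VV^\top+V\Delta^\top+\Delta V^\top+\mathcal E(\Delta)$. With $D=(I-\Delta^\top\Delta)^{1/2}-I$,
$$\mathcal E(\Delta)=\Delta\Delta^\top-V\Delta^\top\Delta V^\top+VD\Delta^\top+\Delta DV^\top .$$
After expanding $D$ in a power series, every monomial has degree at least two in $\Delta$. Telescoping each monomial gives an absolute constant $C_1$ such that, for $\|\Delta\|,\|\Delta'\|\le1/2$,
$$\|\mathcal E(\Delta)-\mathcal E(\Delta')\|_F\le C_1\max\{\|\Delta\|,\|\Delta'\|\}\,\|\Delta-\Delta'\|_F. \tag{2}$$

The map $\Delta\mapsto\mathcal P(V\Delta^\top+\Delta V^\top)$ has adjoint $S\mapsto2\operatorname{Proj}_{\mathcal T}(SV)$. It therefore has a right inverse $\mathcal R$ of norm at most $1/(2\sigma)$. Let $r_t=\mathcal P(V(\Delta_t)V(\Delta_t)^\top-A)$ and $\Delta_{t+1}=\Delta_t-\mathcal Rr_t$. Then $r_{t+1}=\mathcal P(\mathcal E(\Delta_{t+1})-\mathcal E(\Delta_t))$. With $c=\min\{1/4,1/(2C_1)\}$, induction and (2) give
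$$\|r_t\|_F\le2^{-t}\eta,\qquad\|\Delta_t-\Delta_0\|_F\le\eta/\sigma,\qquad\|\Delta_t\|\le2c\sigma .$$
The iterates converge, and their limit is the required $\Delta$. ∎

*Proof of Proposition 4.* Let $\mathcal P$ be the orthogonal projector onto $\mathcal Q$. Throughout, $Q$ denotes an arbitrary element of $\mathcal Q$ with $\|Q\|_F=1$, and all estimates are uniform in $Q$.

**Step 1: sampling.** Split $\{1,\dots,q\}$ into consecutive intervals $J_0,J_1,J_2,J_3$ with
$$|J_0|=q_0=O(\varepsilon q),\qquad|J_2|=\lceil q^{0.6}\rceil,\qquad|J_3|=\lceil q^{0.4}\rceil .$$
Then $|J_1|=(1-O(\varepsilon))q$. We draw sign vectors $x_1,\dots,x_q$ in turn, with covariances $\Sigma_j$ of trace $N$. Let $P_j$ project onto the span of $x_1,\dots,x_j$, and define
$$T_i=\sum_{j\in J_i}\gamma_j\mathcal P(x_jx_j^\top-\Sigma_j),\qquad D_1=T_0+\sum_{j\in J_0}\gamma_j\Sigma_j,\qquad D_2=T_1,\qquad D_3=T_2 .$$

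For $j\in J_0$, let $\Sigma_j$ be proportional to the projection onto the orthogonal complement of $L_j+\operatorname{span}\{x_1,\dots,x_{j-1}\}$. This complement has dimension at least $N/2$.

Each later stage cancels the error left by the preceding one. For $j\in J_i$ with $i\ge1$, let
$$\Sigma_j=(I-P_{j-1})B_j(I-P_{j-1}),\qquad B_j=c_jI-D_i/|J_i|,$$
where $c_j$ is chosen so that $\operatorname{tr}\Sigma_j=N$. If $\|D_i\|>|J_i|/10$, use $0$ in place of $D_i$. Taking traces shows that $|c_j-1|\le\|D_i\|/|J_i|+2q/N$.

In all cases $0\preceq\Sigma_j\preceq2I$. Let $X=[x_1,\dots,x_q]$, $U=X/\sqrt N$ and $P=P_q$. Then $U$ has orthonormal columns and satisfies (a). We write $X_i$ and $U_i$ for the columns indexed by $J_i$.

**Step 2: the residual.** Apply Lemma 6, with $\mathcal U$ the identity and $v=\theta$, and then Markov's inequality. With probability $1-o(1)$, we have $\|T_i\|\le q^{0.01}\sqrt{|J_i|}$ for each $i$, and the same bound holds for the deviation in part 1 of that lemma over $J_i$. Consequently $\|D_i\|/|J_i|=O(\varepsilon)$ for $i=1,2,3$. So no $D_i$ is replaced by $0$, and $\|B_j-I\|=O(\varepsilon)$. Moreover,
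$$\|QX\|_F^2\le3q,\qquad\|QX_3\|_F^2\le3|J_3|,\qquad\|QX_1\|_F^2\ge(1-O(\varepsilon))q. \tag{3}$$
The last bound uses $\operatorname{tr}(Q\Sigma_jQ)\ge(1-O(\varepsilon))(1-\|QP\|_F^2)$ and $\|QP\|_F^2\le3q/N$.

For $j>q_0$,
$$|\langle Q,\Sigma_j-B_j\rangle|\le3\|QP\|_F\,\|B_j\|\sqrt q=O(q/\sqrt N)=O(\varepsilon).$$
Since $Q$ is traceless, $\sum_{j\in J_i}\langle Q,B_j\rangle=-\langle Q,D_i\rangle$. The sum over the four stages therefore telescopes:
$$\langle Q,X\Gamma X^\top\rangle=\langle Q,T_3\rangle+O(\varepsilon q). \tag{4}$$

**Step 3: transversality.** Conditionally on the past, $\mathbb E\exp\langle x_j,y\rangle\le\exp\|y\|_2^2$. For predictable vectors $y_j$, the exponential supermartingale thus gives
$$\Pr\Big(\sum_j\langle x_j,y_j\rangle\ge t,\ \ \sum_j\|y_j\|_2^2\le b\Big)\le e^{-t^2/(4b)}. \tag{5}$$

Let $\Xi$ be strictly upper triangular with $\|\Xi\|_F=1$. The columns $y_j$ of $QX\Xi$ are predictable, and $\sum_j\langle x_j,y_j\rangle=\langle X^\top QX,\Xi\rangle$. Under (3) we may take $b=3q$. Apply (5) on $1/4$-nets for $Q$ and $\Xi$, which together contain $e^{O(q^2)}$ pairs. With probability $1-o(1)$, the off-diagonal part of $X^\top QX$ has Frobenius norm $O(q^{3/2})$.

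For the diagonal entries with $j\in J_1$, write
$$x_j^\top Qx_j=\langle Q,\Sigma_j-I\rangle+\langle Q,\mathcal P(x_jx_j^\top-\Sigma_j)\rangle .$$
The first term is $O(\varepsilon\sqrt N+\sqrt q)=O(q)$. For the second, $\mathbb E\sum_j\|\mathcal P(x_jx_j^\top-\Sigma_j)\|_F^2\le8mq\le8\varepsilon^2q^3$. Hence, with probability at least $1-8\varepsilon^2-o(1)$,
$$\|PQX_1\|_F^2=\|X^\top QX_1\|_F^2/N=O(q^3/N)=O(\varepsilon^2q).$$
Together with (3), this gives
$$\|(I-P)QX_1\|_F^2\ge(1-O(\varepsilon))q. \tag{6}$$

Next take $B=S_{EK}$ with $S\in\mathcal S$ and $\|B\|_F=1$, and let $\Xi\in\mathbb R^{\dim K\times q}$ have unit Frobenius norm. Apply (5) to the columns of $B\Xi$, with $b=1$. The same net argument gives $\|X^\top B\|_F=O(q)$ uniformly in $B$, with probability $1-o(1)$. That is,
$$\|PS_{EK}\|_F=O(\varepsilon)\|S_{EK}\|_F\qquad\forall S\in\mathcal S. \tag{7}$$

**Step 4: a linear correction.** Let $P'$ project onto the columns in $J_0\cup J_1\cup J_2$. Define a symmetric operator $\mathcal A$ on $\mathcal Q$ by
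$$\langle Q,\mathcal A\widetilde Q\rangle=2\langle(I-P')QX_1,\widetilde QX_1\rangle .$$
Under (6), $\mathcal A\succeq qI$. Put $\mathcal U(Q)=(\mathcal A^{-1}Q)X_1$ if $\mathcal A\succeq qI$, and $\mathcal U=0$ otherwise.

The map $\mathcal U$ is determined before the last stage is sampled. Using an eigenbasis of $\mathcal A$, we see that part 2 of Lemma 6 applies conditionally with $v=N\theta/q^2=O(\theta/\varepsilon^2)$. Hence, with probability $1-o(1)$, the matrix $\Lambda=-\mathcal U(T_3)$ satisfies
$$\|\Lambda\|\le q^{0.21},\qquad\|\Lambda\|_F\le q^{0.71}.$$

All the events above hold together with probability at least $1/2$. Fix an outcome in which they do, and put $\Delta_0=(I-P)\Lambda/\sqrt N$. Then
$$N\langle Q,U_1\Delta_0^\top+\Delta_0U_1^\top\rangle=-\langle Q,T_3\rangle-2\langle(P-P')QX_1,\Lambda\rangle .$$
By (3), $\|(P-P')QX_1\|_F\le\|QX_3\|_F=O(q^{0.2})$, so the last term is $O(q^{0.91})$. By (2), $N\|\mathcal E(\Delta_0)\|_F=O(q^{0.92})$. Combining these bounds with (4),
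$$\big\|\mathcal P\big(U_1(\Delta_0)U_1(\Delta_0)^\top-U_1U_1^\top+U\Gamma U^\top\big)\big\|_F=O(\varepsilon q/N). \tag{8}$$

**Step 5: an exact correction.** Apply Lemma 5 with $V=U_1$, $\mathcal G=\mathcal Q$, $\mathcal T=\{\Delta:P\Delta=0\}$ and $A=U_1U_1^\top-U\Gamma U^\top$. By (6), we may take $\sigma=0.9\sqrt{q/N}$. We have $\|\Delta_0\|=o(\sigma)$, and $\eta=O(\varepsilon\sigma^2)$ by (8). For small $\varepsilon$, the lemma yields $\Delta$ with $\|\Delta\|=O(\varepsilon\sigma)$.

Replace $U_1$ by $U_1(\Delta)$. The columns of $U$ remain orthonormal, (a) is unaffected, and (b) now holds. Both $U$ and $P$ change by $O(\varepsilon\sigma)$ in operator norm, so (c) and (d) follow from (6) and (7). ∎

It remains to assemble the pieces.

*Proof of Theorem 3.* The block on $H\ominus K$ has trace at most $\tau m\le\sqrt m$. After step 2 of the algorithm, its rank is at most $2\sqrt m+\sqrt{2m}$. Hence $q_0=O(\sqrt m)$, and Proposition 4 applies. Note that $z_j\le1/2$ whenever $f_j\in H$, and that the vectors $f_j\in K$ form a basis of $K$ with $z_j=\tau$.

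**The residual.** The matrix $V$ has $q$ orthonormal columns. The space $\mathcal L$ is spanned by $I$ and the matrices $S\in\mathcal L$ with $\operatorname{tr}S_{EE}=0$. The constraint given by $I$ holds for every projection of rank $q$. For the other matrices, property (a) removes the cross terms between $f_j$ and $u_j$, leaving
$$\langle S,VV^\top-Z'\rangle=\langle S_{EE},U\Gamma U^\top\rangle. \tag{9}$$
By (b) and Lemma 3, the right side is at most $w\sqrt q\,\|S_{FF}\|_F$ in absolute value.

**The Jacobian.** Let $V'$ consist of the columns of $V$ that do not come from $Z_0$. These columns lie in $F$. Let $\mathcal N=F\cap(\operatorname{col}V)^\perp$, and let $\mathcal T$ be the space of matrices of the size of $V'$ with columns in $\mathcal N$. Fix $S\in\mathcal S$ with $\|S\|_F=1$, and put $\rho=\|\Pi_{\mathcal N}SV'\|_F$. We bound the three blocks of $S$ in terms of $\rho$.

First, $\mathcal N$ contains $E\ominus\operatorname{col}U$. The columns $j>q_0$ therefore give $\|(I-UU^\top)S_{EE}U_*\|_F\le\rho$. By (c) and Lemma 3,
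$$\|S_{EE}\|_F\le m^{O(1)}(\rho+w). \tag{10}$$

Second, the columns with $f_j\in K$ give $\sqrt\tau\,\|(I-UU^\top)S_{EK}\|_F\le\rho+\|S_{EE}\|_F$. By (d), (10) and Lemma 4,
$$\|S_{EH}\|_F\le\kappa\,m^{O(1)}(\rho+w). \tag{11}$$

Third, for $y\in H$ define
$$\iota(y)=y-\sum_{j:\,f_j\in H}\sqrt{\frac{z_j}{1-z_j}}\,\langle f_j,y\rangle\,u_j .$$
Then $\iota(y)$ is orthogonal to every $v_j$, so it lies in $\mathcal N$. Its component in $E$ has norm at most $\|y\|_2$. Pairing the vectors $Sv_j$ with $f_j\in K$ against vectors $\iota(y_j)$, where $\sum_j\|y_j\|_2^2=1$, gives
$$\sqrt\tau\,\|S_{HK}\|_F\le\sqrt2\,\rho+2\|S_{EH}\|_F+\|S_{EE}\|_F .$$
By (10), (11) and Lemma 4, $\|S_{HH}\|_F\le\kappa^2m^{O(1)}(\rho+w)$.

Adding the three blocks gives $1\le\exp(O(\log^2m))(\rho+w)$. Since $w=\exp(-\log^3m)$, it follows that $\rho\ge\sigma$ for some $\sigma=\exp(-O(\log^2m))$ independent of $S$.

**Convergence.** Apply Lemma 5 to $V'$ with $\mathcal G=\mathcal S$, $\Delta_0=0$ and $A=V'V'^\top-U\Gamma U^\top$. Its hypothesis holds because $\eta\le w\sqrt q\le c\sigma^2$ for large $m$. The corrected columns remain orthogonal to those that come from $Z_0$. By (9), the resulting projection has the same inner products with $\mathcal L$ as $Z'$, and hence as $Z$.

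**Running time.** Lemmas 1–3 use polynomially many linear algebra steps. Each random draw in Lemma 4 and Proposition 4 succeeds with probability at least $1/2$. The inequalities required of a draw can be checked by computing singular values, so it can be repeated until it succeeds.

In Step 5 of Proposition 4, we may stop once the residual is below $w$. This takes $O(\log^3m)$ iterations and at most doubles the bound on $\eta$ above. The final iteration at least halves the residual at each step, and every iterate is an exact projection. Finally, $S=M_a-(\operatorname{tr}(M_a)_{EE}/N)I$ satisfies $\|S_{FF}\|_F\le3\|M_a\|_F$, so $O(\log(2/\delta))$ steps give the stated accuracy. ∎
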